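# Spatial Volatility as a Conditional Variance: Existence, a Sharp Stationarity Condition and the Admissible Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ARCH time series the volatility is a conditional variance. Spatial ARCH and log-ARCH models generally lose this property when two sites influence each other. This paper constructs a spatial model that keeps it. Each observation is a scale times a Student $t_\nu$ error that is independent of all other observations, and the scale is nondecreasing in their squares. The model is indexed by a bounded symmetric matrix $\mathcal A$. If $\mathcal A$ is uniformly positive definite with uniformly summable tails, the field exists, is unique in law and is near-epoch dependent. If $\mathcal A$ is positive semidefinite and translation invariant on $\mathbb Z^d$, a solution exists if and only if its spectral density vanishes on a fraction of the frequencies smaller than $1/(\nu+1)$. The stationary solution is then unique, and the unit root is covered in every dimension. Conversely, consider arbitrary nondecreasing volatility functions, at least one interacting pair of sites, and a common error law whose log-square has a positive, bounded $C^2$ density. The absolute error must then be lognormal or generalized beta-prime, so normal errors are impossible. A pseudo-likelihood estimator is shown to be asymptotically normal for the autoregressive specification with $0<\rho<1$ and bounded i.i.d. exogenous variables.

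## 1. Introduction

Regional prices and the residuals of spatial regressions often show clusters of large and small variance (see the review by Otto et al., 2023). Most ARCH-type models for this feature write $y_i=h_i^{1/2}v_i$ with i.i.d. errors $v_i$ and a weight matrix $M=[m_{ij}]$. Otto, Schmid and Garthoff (2018) and Sato and Matsuda (2017) take, respectively,

$$
h_i=\alpha+\rho\sum_j m_{ij}y_j^2
\qquad\text{and}\qquad
\log h_i=\alpha+\rho\sum_j m_{ij}\log y_j^2 . \tag{1.1}
$$

Su, Zhu and Zhu (2023) extend the second equation to the log-SHE model, which allows exogenous variables and global spillovers. They study its near-epoch dependence (NED) and its statistical inference.

These models lack the defining property of the ARCH model of Engle (1982). When two sites influence each other, $h_i$ depends on $v_i$ through the neighbouring observations, and it is generally not the variance of $y_i$ given the other sites. Otto, Schmid and Garthoff (2018) show this for two sites, and recover a one-sided version of the property for triangular weights. Su, Zhu and Zhu (2023) drop the word "conditional" from the name of their model. They also find that Gaussian likelihood estimation is generally inconsistent under non-normal errors.

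This leaves a basic question. Can a spatial field have volatility clustering while each error $v_i$ is independent of all the other observations? The difficulty is that infinitely many conditional laws must be compatible. Exponentiating the Gaussian conditional autoregression of Besag (1974) gives one example, but its absolute errors are lognormal. Their density vanishes at zero, which is unsuitable for residuals or returns.

This paper answers the question and makes three contributions.

First, we construct such a field with Student errors. Its volatility is a lower envelope of linear ARCH equations. For uniformly positive definite coefficient matrices with uniformly summable tails, we prove existence, uniqueness and NED on any uniformly separated lattice (Theorem 1). For bounded, positive semidefinite, translation invariant matrices, we obtain a necessary and sufficient condition for existence, with no decay assumption (Theorem 2). This is the main result. Like the condition of Nelson (1990) for GARCH(1,1), it includes the integrated case.

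Second, we show that the main features of the model are forced. Under a smoothness condition on the error density, only two families of error laws are compatible with clustering, whatever the form of $h_i$ (Theorem 3). Under the same condition, finite overlapping neighbourhoods force a log-linear equation with lognormal absolute errors (Theorem 4).

Third, we give an asymptotically normal estimator for the autoregressive version on $\mathbb Z^d$, with $0<\rho<1$ and bounded i.i.d. exogenous variables (Theorem 5).

The closest work outside spatial econometrics is finite-dimensional. Negative powers of polynomials that are affine in each variable are known to give Pareto, beta-prime and Student conditionals (Arnold, Castillo and Sarabia, 1999, 2001), and our finite-sample density has this form. The monotonicity of our volatility is the Rayleigh property of determinantal polynomials (Borcea, Brändén and Liggett, 2009). For two variables, the noise families in Lemma A.4 are due to Zhang and Hyvärinen (2009), who assume three derivatives of all the functions involved. We give a separate proof because our volatility functions need not be smooth. Our construction also uses the monotone coupling of Propp and Wilson (1996) and a contraction in the spirit of Dobrushin (1970). We know of no earlier version of Theorems 1 and 2.

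Section 2 introduces the model and its probabilistic structure. Section 3 gives the converse results, Section 4 treats estimation, and Section 5 concludes. Lemmas and proofs are in the appendices.

Throughout, $D\subset\mathbb R^d$ is a countable set of sites, $|i-j|$ is the maximum-norm distance, and distinct sites are at distance at least one. For $Y=(y_i)_{i\in D}$, we write $Y^2=(y_i^2)$, and $Y_{-i}$ omits site $i$. The principal submatrix of $\mathcal A$ on $\Lambda\subset D$ is $\mathcal A_\Lambda$. We put $\Lambda_n=\{1,\dots,n\}^d$ and $\infty\cdot0=0$. Stationarity means strict stationarity, and $C$ is a generic constant.

## 2. The det-CSH model

### 2.1 Model specification

**Definition 1.** A field $Y$ is a *conditional spatial heteroskedasticity (CSH) field* if $y_i=h_i^{1/2}v_i$ for all $i$, where:

- $h_i$ is a measurable function of $Y_{-i}^2$ that is almost surely positive and finite;
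- the errors $v_i$ have a common law;
- $v_i$ is independent of $Y_{-i}$.

The field is *monotone* if every $h_i$ is nondecreasing in each argument. Sites $i$ and $j$ *interact* if $y_i^2$ and $y_j^2$ are not conditionally independent given the remaining squares.

If the errors have mean zero and variance $\sigma^2$, then

$$
{\rm E}(y_i\mid Y_{-i})=0,\qquad {\rm Var}(y_i\mid Y_{-i})=\sigma^2h_i .
$$

As in a conditional autoregression, the errors are not required to be mutually independent.

Let $\mathcal A=[a_{ij}]$ be symmetric and positive semidefinite. For $u\in[0,\infty]^D$, define

$$
H_i(u)=\inf\Big\{\phi'\mathcal A\phi+\sum_{j\ne i}\phi_j^2u_j:\ \phi\text{ has finite support},\ \phi_i=1\Big\}. \tag{2.1}
$$

For $\nu>0$, a *solution of the determinantal CSH (det-CSH) model* is a CSH field with

$$
h_i=H_i(Y^2/\nu),\qquad v_i\sim t_\nu . \tag{2.2}
$$

Each $\phi$ in (2.1) gives a linear ARCH equation with nonnegative coefficients, so every solution is monotone. For $\nu>2$, its conditional variance is $\nu h_i/(\nu-2)$. If $D$ is finite and $\mathcal A$ is positive definite, the solution has density proportional to

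$$
\det\{\mathcal A+{\rm diag}(Y^2)/\nu\}^{-(\nu+1)/2}.
$$

Let $M$ be symmetric, with finite range and operator norm at most one. The three matrices used in the log-SHE model can all be used here:

1. SAR-type: $\mathcal A=I-\rho M$, with $|\rho|\le1$;
2. SMA-type: $\mathcal A=(I-\rho M)^{-1}$, with $|\rho|<1$;
3. SME-type: $\mathcal A={\rm Exp}(\rho M)$, with $\rho\in\mathbb R$.

Suppose also that $M$ is nonnegative and row-standardized with zero diagonal. In the SAR-type case with $0\le\rho<1$, expanding the Schur complement in (2.1) gives

$$
H_i(u)=1-\sum_{k\ge2}\rho^k\sum_{j_1,\dots,j_{k-1}\ne i}
\frac{m_{ij_1}m_{j_1j_2}\cdots m_{j_{k-1}i}}{(1+u_{j_1})\cdots(1+u_{j_{k-1}})}. \tag{2.3}
$$

Thus a large observation at $j$ raises $h_i$ along every loop from $i$ through $j$.

Exogenous variables need no sign constraints. If $Y^0$ is a solution independent of $Z=(Z_i)$, put $y_i=e^{Z_i'\gamma/2}y_i^0$. Given $Z$, this is a CSH field with

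$$
\log h_i=Z_i'\gamma+\log H_i(u),\qquad u_j=e^{-Z_j'\gamma}y_j^2/\nu . \tag{2.4}
$$

It is therefore enough to study (2.2).

### 2.2 Existence, uniqueness and NED properties

**Assumption 1.** (i) $\mathcal A$ is symmetric, and $c_0I\le\mathcal A\le c_1I$ on $\ell^2(D)$ for some $0<c_0<c_1$. (ii) $\tau(s):=\sup_i\sum_{j:|i-j|>s}|a_{ij}|\to0$ as $s\to\infty$.

This assumption holds, with exponentially decreasing $\tau$, for the three types above, provided $|\rho|<1$ in the SAR-type case.

**Theorem 1.** *Suppose Assumption 1 holds and $\nu>0$. Then the det-CSH model has a solution, which is unique in law. It can be constructed from an auxiliary i.i.d. field $(e_i)$ so that, almost surely,*

$$
\big|\log y_i^2-{\rm E}(\log y_i^2\mid e_j,\ |j-i|\le s)\big|\le2\psi(s)\qquad\text{for all } i .
$$

*Here $\psi$ is deterministic and $\psi(s)\to0$. If $\tau$ decreases faster than every power, so does $\psi$.*

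In particular, $(\log y_i^2)$ is uniformly $L_p$-NED for every $p\ge1$, in the sense of Jenish and Prucha (2012).

### 2.3 The sharp stationarity condition

We now remove both the lower bound on $\mathcal A$ and the decay condition.

**Assumption 2.** $D=\mathbb Z^d$ and $a_{ij}=\int\cos\{(i-j)'\omega\}\,\hat a(\omega)\,d\omega$. Here $d\omega$ is the uniform probability measure on $[-\pi,\pi]^d$, and $\hat a$ is measurable, even, bounded and nonnegative.

Let $\zeta=\int1\{\hat a(\omega)=0\}\,d\omega$ be the fraction of frequencies at which $\hat a$ vanishes.

**Theorem 2.** *Suppose Assumption 2 holds and $\nu>0$. The det-CSH model has a solution, stationary or not, if and only if*

$$
\zeta<\frac1{\nu+1}. \tag{2.5}
$$

*In that case it has exactly one stationary solution in law. This solution is ergodic and satisfies ${\rm E}|\log y_0^2|<\infty$.*

The condition comes from an identity. Put $u=Y^2/\nu$ and $U={\rm diag}(u)$. On a finite lattice,

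$$
[U(\mathcal A+U)^{-1}]_{ii}=\frac{u_i}{u_i+H_i(u)}=\frac{v_i^2}{\nu+v_i^2}.
$$

The right side has mean $1/(\nu+1)$, while the sum of the left side over $i$ is at least the dimension of the kernel of $\mathcal A$. Theorem 2 shows that this count is the only obstruction on the infinite lattice, and it settles the case of equality.

Let $M$ be symmetric, translation invariant, nonnegative and row-standardized, with finite range and zero diagonal. The spectral density of $I-M$ is a nonzero trigonometric polynomial, so $\zeta=0$. Hence the SAR-type model has a unique stationary solution at the unit root $\rho=1$, for every $d\ge1$ and $\nu>0$. The log-SHE model excludes this value because it requires $I-\rho M$ to be invertible.

## 3. The admissible error laws and neighbourhoods

In this section, $D$ is arbitrary and $h_i$ has no prescribed form. No stationarity or moment condition is imposed.

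**Assumption 3.** $\log v_i^2$ has a positive, bounded, twice continuously differentiable density on $\mathbb R$.

Normal, Student and finite normal mixture errors satisfy this assumption. For $0<\beta<\kappa$, let ${\rm BP}(\beta,\kappa)$ be the beta-prime law with density proportional to $x^{\beta-1}(1+x)^{-\kappa}$ on $(0,\infty)$. We call $|v|$ *generalized beta-prime* if $b|v|^{2\lambda}\sim{\rm BP}(\beta,\kappa)$ for some $b,\lambda>0$.

**Theorem 3.** *Let $Y$ be a monotone CSH field in which at least two sites interact.*

*(i) Under Assumption 3, $|v_i|$ is lognormal or generalized beta-prime. If in addition $v_i$ has a symmetric density $f$ with $f(0)>0$ and a finite, nonzero $f''(0)$, then $v_i$ is a scaled Student variable.*

*(ii) $|v_i|$ cannot have a density that is positive on a bounded interval $(0,b)$ and zero beyond it.*

*Conversely, every lognormal or generalized beta-prime law is the law of $|v_i|$ in a stationary monotone CSH field on $\mathbb Z^d$ with interacting sites.*

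Thus normal, truncated normal and uniform errors are all incompatible with clustering. The next result concerns local spillovers.

**Theorem 4.** *Let $Y$ be a monotone CSH field in which at least two sites interact, and suppose Assumption 3 holds. Suppose each $h_i$ is a function of finitely many sites, and let $N_i$ be the smallest such set, up to null events. Then at least one of the following holds.*

*(i) $|v_i|$ is lognormal, and $\log h_i=\alpha_i+\sum_{j\in N_i}w_{ij}\log y_j^2$ almost surely, for constants $\alpha_i$ and $w_{ij}=w_{ji}\ge0$.*

*(ii) The distinct sets among the $N_i\cup\{i\}$ form a partition of $D$.*

Case (ii) describes separate groups, and it fails for rook or queen neighbourhoods on $\mathbb Z^d$. For those neighbourhoods the log-linear equation is the only possibility. In particular, Student errors on an infinite connected lattice require spillovers of unbounded range, as in (2.3).

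## 4. Estimation

Consider (2.4) with $\mathcal A=I-\rho M$. Let $\theta=(\rho,\gamma',\nu)'$ have true value $\theta_0$.

**Assumption 4.** (i) $D=\mathbb Z^d$, and $M$ is symmetric, translation invariant, nonnegative and row-standardized, with finite range and zero diagonal.

(ii) The $Z_i\in\mathbb R^K$ are i.i.d., bounded and independent of $Y^0$, and ${\rm E}(Z_0Z_0')$ is nonsingular.

(iii) $\theta_0$ is an interior point of a compact set $\Theta\subset(0,1)\times\mathbb R^K\times(0,\infty)$.

Part (ii) allows an intercept. Let $u_j(\theta)$ and $h_i(\theta)$ be given by (2.4) at $\theta$. The conditional log-density of $y_i$ is

$$
\ell_i(\theta)=\frac{r_i}{2}-\frac{\nu+1}{2}\log(1+e^{r_i})-\log B\Big(\frac12,\frac\nu2\Big)-\log|y_i|,
\qquad r_i=\log\frac{y_i^2}{\nu h_i(\theta)}, \tag{4.1}
$$

where $B$ is the beta function. With data on $\Lambda_n$, define $\tilde\ell_i(\theta)$ by replacing $h_i(\theta)$ with

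$$
\tilde h_i(\theta)=e^{Z_i'\gamma}\Big\{\frac1{G_{ii}}-u_i(\theta)\Big\},
\qquad G=\{I-\rho M_{\Lambda_n}+{\rm diag}(u(\theta))\}^{-1}.
$$

Let $\Lambda_n^\circ$ consist of the sites farther than $(\log n)^2$ from the complement of $\Lambda_n$. Following the pseudo-likelihood method of Besag (1975), let $\hat\theta$ maximize $\sum_{i\in\Lambda_n^\circ}\tilde\ell_i(\theta)$ over $\Theta$. Put $s_i=\partial\ell_i(\theta_0)/\partial\theta$.

**Theorem 5.** *Suppose Assumption 4 holds. Then $\Sigma={\rm E}(s_0s_0')$ is nonsingular, $\Omega=\sum_i{\rm E}(s_0s_i')$ converges absolutely, and*

$$
n^{d/2}(\hat\theta-\theta_0)\xrightarrow{\ d\ }N(0,\Sigma^{-1}\Omega\Sigma^{-1}).
$$

## 5. Concluding remarks

A spatial volatility model can have clustering and the conditional interpretation of ARCH at the same time. The det-CSH model achieves this with Student errors, and (2.5) is its exact existence condition under Assumption 2. Theorems 3 and 4 explain why normal errors and local linear equations cannot achieve it under Assumption 3.

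The model has two visible restrictions. Its volatility is bounded by $a_{ii}$ before exogenous scaling, and $\nu$ governs both the tails and the response to neighbours. We have not treated inference at $\rho=0$ or $\rho=1$, or the possible nonstationary solutions under Assumption 2.

## Appendix A. Lemmas

Let $\eta\sim{\rm BP}(\beta,\kappa)$ and $\bar\pi={\rm E}\{\eta/(1+\eta)\}=\beta/\kappa$. Call a finite nonnegative field $u$ a *solution* if, for all $i$, $H_i(u)>0$ almost surely and $u_i/H_i(u)$ has the law of $\eta$ and is independent of $u_{-i}$.

Model (2.2) is the case $u=Y^2/\nu$, $\beta=1/2$ and $\kappa=(\nu+1)/2$, so that $\bar\pi=1/(\nu+1)$. Indeed, the law of $Y$ is invariant under changing any one sign. Hence $Y$ is obtained from $u$ by attaching independent fair signs, and every such $Y$ satisfies (2.2).

Write $H_i^\Lambda(u)$ for $H_i$ evaluated after setting $u_j=\infty$ outside $\Lambda$. This restricts the support of $\phi$ to $\Lambda$. For $i\in\Lambda$, put

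$$
\pi_i(u)=\frac{u_i}{u_i+H_i(u)},\qquad \pi_i^\Lambda(u)=\frac{u_i}{u_i+H_i^\Lambda(u)} .
$$

**Lemma A.1.** *Let $\mathcal A$ be positive semidefinite with all $a_{ii}\le c_1$.*

*(i) $H_i$ is measurable and nondecreasing, $H_i\le c_1$, and $H_i(u/2)\ge H_i(u)/2$. If $u^n\downarrow u$ coordinatewise, then $H_i(u^n)\downarrow H_i(u)$.*

*(ii) Let $i\in\Lambda\subset D$ and $\mathcal A_\Lambda\ge c_0I$ with $c_0>0$, and put $\vartheta=1-c_0/c_1$. Then $H_i^\Lambda\ge c_0$. If $u'\le e^\delta u$ with $\delta\ge0$, then $H_i^\Lambda(u')\le e^{\vartheta\delta}H_i^\Lambda(u)$.*

*(iii) Let $\Lambda$ be finite and $\mathcal A_\Lambda$ positive definite. For $u\in[0,\infty)^\Lambda$, the matrix $G=(\mathcal A_\Lambda+{\rm diag}(u))^{-1}$ has $G_{ii}=1/(u_i+H_i^\Lambda(u))$. There is a probability law $\mu_\Lambda$ with density proportional to*

$$
\det(\mathcal A_\Lambda+{\rm diag}(u))^{-\kappa}\prod_{i\in\Lambda}u_i^{\beta-1}.
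$$

*Under $\mu_\Lambda$, $u_i/H_i^\Lambda(u)$ has the law of $\eta$ and is independent of $u_{-i}$.*

**Proof.** (i) The infimum may be restricted to rational $\phi$, which gives measurability. The inequalities follow from (2.1). The last statement is an interchange of two infima.

(ii) Every admissible $\phi$ has $\phi'\mathcal A\phi\ge c_0$. Hence, for $t\ge1$,

$$
H_i^\Lambda(tu)\le c_0+t\{H_i^\Lambda(u)-c_0\}\le\{1+\vartheta(t-1)\}H_i^\Lambda(u).
$$

Apply this $m$ times with $t=e^{\delta/m}$, let $m\to\infty$, and use monotonicity.

(iii) A positive definite matrix $Q$ satisfies $\min\{\phi'Q\phi:\phi_i=1\}=1/[Q^{-1}]_{ii}$, which gives the formula for $G_{ii}$. The determinant is at least $\prod_i(c+u_i)$, where $c>0$ is the least eigenvalue of $\mathcal A_\Lambda$. The density is therefore integrable. By Cramer's rule, the determinant equals $u_i+H_i^\Lambda(u)$ times a function of $u_{-i}$. This gives the conditional law. ∎

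We next construct the largest candidate solution. Order $D$ lexicographically, and let $\eta_{i,t}$, for $i\in D$ and integers $t\le0$, be independent copies of $\eta$. For finite $\Lambda$, the *sweep* $S_t^\Lambda$ visits the sites of $\Lambda$ in order. At site $i$ it replaces $u_i$ by $H_i(u)\eta_{i,t}$, using the current configuration. Starting from the configuration identically equal to $\infty$, put

$$
w^{\Lambda,m}=S_0^\Lambda\circ\cdots\circ S_{-m}^\Lambda(\infty).
$$

All updates are monotone, and sites outside $\Lambda$ remain at $\infty$. Thus $w^{\Lambda,m}$ decreases as $m$ or $\Lambda$ increases. Define

$$
w^\Lambda=\lim_{m\to\infty}w^{\Lambda,m},\qquad \bar u=\lim_{\Lambda\uparrow D}w^\Lambda .
$$

Each $\bar u_i\le c_1\eta_{i,0}$ is finite.

**Lemma A.2.** *Suppose all $a_{ii}\le c_1$, and $\mathcal A_\Lambda$ is positive definite for every finite $\Lambda$.*

*(i) The restriction of $w^\Lambda$ to $\Lambda$ has law $\mu_\Lambda$.*

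*(ii) If $H_i(\bar u)>0$ almost surely for all $i$, then $\bar u$ is a solution.*

*(iii) Every solution $u$ can be coupled with $\bar u$ so that $u\le\bar u$.*

**Proof.** (i) Run the same sweeps from an independent configuration that has law $\mu_\Lambda$ on $\Lambda$ and equals $\infty$ outside. Its law is preserved, by Lemma A.1(iii). After one sweep, the log-ratios between the two runs on $\Lambda$ are bounded by a constant. By Lemma A.1(ii), each further sweep multiplies their largest absolute value by at most some $\vartheta_\Lambda<1$. Let $m\to\infty$.

(ii) By Lemma A.1(i), the pair $(w_i^\Lambda/H_i(w^\Lambda),\,w_{-i}^\Lambda)$ converges almost surely to $(\bar u_i/H_i(\bar u),\,\bar u_{-i})$. The law of the first component and its independence of the second pass to the limit.

(iii) Take $u$ independent of the $\eta_{i,t}$. Each update preserves its law, by the definition of a solution. Thus

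$$
u^{\Lambda,m}:=S_0^\Lambda\circ\cdots\circ S_{-m}^\Lambda(u) \tag{A.1}
$$

has the law of $u$, and $u^{\Lambda,m}\le w^{\Lambda,m}$. Take a weak limit of these couplings on the compact space $[0,\infty]^D\times[0,\infty]^D$. ∎

**Lemma A.3.** *Suppose Assumption 2 holds and $\hat a$ is not almost everywhere zero. Then every finite $\mathcal A_\Lambda$ is positive definite. If $(u,u')$ is jointly stationary with $0<u\le u'<\infty$, then*

$$
\frac1{a_{00}}{\rm E}\Big[(u_0'-u_0)\Big(\frac{H_0(u)}{H_0(u)+u_0'}\Big)^2\Big]
\le{\rm E}\pi_0(u')-{\rm E}\pi_0(u)\le{\rm P}(u_0\ne u_0').
$$

**Proof.** The first statement holds because a nonzero trigonometric polynomial vanishes only on a null set.

For finite $\Lambda$ and $x\in(0,\infty)^\Lambda$, let $G=(\mathcal A_\Lambda+{\rm diag}(x))^{-1}$ and

$$
T(x)=\sum_{i\in\Lambda}\pi_i^\Lambda(x)=|\Lambda|-{\rm tr}(\mathcal A_\Lambda G).
$$

Then $\partial T/\partial x_j=[G\mathcal A_\Lambda G]_{jj}$, and

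$$
\frac{\{1-\pi_j^\Lambda(x)\}^2}{a_{00}}\le\frac{\partial T}{\partial x_j}\le\frac{H_j^\Lambda(x)}{\{x_j+H_j^\Lambda(x)\}^2}. \tag{A.2}
$$

The lower bound is the Cauchy–Schwarz inequality for the inner product defined by $\mathcal A_\Lambda$, since $[\mathcal A_\Lambda G]_{jj}=1-\pi_j^\Lambda(x)$. For the upper bound, $G\mathcal A_\Lambda G=G-G\,{\rm diag}(x)G$ has $j$th diagonal entry at most $G_{jj}-x_jG_{jj}^2$.

Raise the coordinates from $u$ to $u'$ one at a time. While coordinate $j$ moves,

$$
1-\pi_j^\Lambda\ge \frac{H_j(u)}{H_j(u)+u_j'},
$$

and the upper bound in (A.2) integrates to at most one. Hence

$$
\frac1{a_{00}}\sum_{j\in\Lambda}(u_j'-u_j)\Big(\frac{H_j(u)}{H_j(u)+u_j'}\Big)^2
\le T(u')-T(u)\le\#\{j\in\Lambda:u_j\ne u_j'\}.
$$

By stationarity, ${\rm E}\pi_i^\Lambda(u)={\rm E}\pi_0^{\Lambda-i}(u)$. By Lemma A.1(i), ${\rm E}\pi_0^\Lambda(u)\uparrow{\rm E}\pi_0(u)$ as $\Lambda\uparrow\mathbb Z^d$. For any fixed finite set, the proportion of $i\in\Lambda_n$ for which $\Lambda_n-i$ contains that set tends to one. Thus $n^{-d}{\rm E}T(u)\to{\rm E}\pi_0(u)$ for $\Lambda=\Lambda_n$, and likewise for $u'$. Take expectations in the last display and divide by $n^d$. ∎

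**Lemma A.4.** *Let $e^A$ be a positive, bounded $C^2$ density. Let $X$ and $W$ be dependent random variables with*

$$
X=k(W)+\epsilon_1,\qquad W=g(X)+\epsilon_2 ,
$$

*where $g,k$ are measurable, $\epsilon_1$ is independent of $W$, $\epsilon_2$ is independent of $X$, and both errors have density $e^A$. Then $g,k$ have $C^2$ versions satisfying*

$$
k'(y)A''(x-k(y))=g'(x)A''(y-g(x)). \tag{A.3}
$$

*Moreover, $A''=\Phi(A')$ on $\mathbb R$ for a polynomial $\Phi$ of degree at most two.*

**Proof.** *Step 1: regularity.* The density $f_X(x)={\rm E}e^{A(x-k(W))}$ is positive and continuous, and so is $f_W$. By dominated convergence, the map

$$
x\mapsto e^{A(x-k(\cdot))}f_W(\cdot)/f_X(x)
$$

is continuous into $L_1$. For almost every $x$, its value is the translate of $e^A$ by $g(x)$. The translates form a closed subset of $L_1$, on which the shift is a continuous function. Hence $g$ has a continuous version, and so does $k$. With $E=\log f_X$ and $F=\log f_W$, we have everywhere

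$$
L(x,y):=A(x-k(y))+F(y)=A(y-g(x))+E(x).
$$

Fix $x_0$. Since $A'$ is not constant, there are $y_1,y_2$ such that $z\mapsto A(y_1-z)-A(y_2-z)$ is a $C^2$ diffeomorphism near $g(x_0)$. Its value at $g(x)$ is $L(x,y_1)-L(x,y_2)$, which is $C^2$ in $x$ by the first expression for $L$. Thus $g$ and $E$ are $C^2$, and so are $k$ and $F$.

Put $s=L_x=A'(x-k(y))$ and $t=L_y=A'(y-g(x))$. Differentiation gives (A.3) and

$$
s+g'(x)t=E'(x),\qquad k'(y)s+t=F'(y). \tag{A.4}
$$

*Step 2: a nondegenerate point.* Fix $r$ with $A''(r)\ne0$. We claim that some $y$ satisfies

$$
k'(y)\ne0\qquad\text{and}\qquad g'(r+k(y))k'(y)\ne1 .
$$

Suppose not. By dependence, $k'$ is not identically zero. Let $J$ be any open interval on which $k'\ne0$. Then $y-g(r+k(y))$ is constant on $J$. Hence $(s,t)$ has a constant value $(s_0,t_0)$ along the curve $x=r+k(y)$, $y\in J$.

Take $y,\tilde y\in J$ and $x=r+k(\tilde y)$. At $(x,y)$, equations (A.4) become

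$$
(s-s_0)+g'(x)(t-t_0)=0,\qquad k'(y)(s-s_0)+(t-t_0)=0 .
$$

If $\tilde y\ne y$ is close to $y$, then $s=A'(r+k(\tilde y)-k(y))\ne s_0$. Therefore $k'(y)=1/g'(x)=k'(\tilde y)$.

So $k'$ is locally constant wherever it is nonzero. By continuity, $k'\equiv c\ne0$, and then $g'\equiv1/c$. The characteristic functions now satisfy $|\varphi_X|=|\varphi_{cW}||\varphi_{\epsilon_1}|$ and $|\varphi_{cW}|\le|\varphi_X|$. This forces $|\varphi_{\epsilon_1}|=1$ near zero, which is impossible for a variable with a density. The claim follows.

*Step 3: the local equation.* Take $y$ as in the claim and $x=r+k(y)$. All four factors in (A.3) are nonzero at this point. So is the Hessian determinant of $L$, which equals $L_{xx}L_{yy}(1-g'k')$. We may therefore use $(s,t)$ as $C^1$ coordinates on a small rectangle.

On that rectangle, $L_{xx}=\Phi(s)$ and $L_{yy}=\Psi(t)$ for nonvanishing functions $\Phi,\Psi$. The functions $p=g'(x)$ and $q=k'(y)$ are nonzero and $C^1$ in $(s,t)$. Equation (A.3) reads $q\Phi=p\Psi$, so $\Phi$ and $\Psi$ are $C^1$. Since $p$ does not depend on $y$ and $q$ does not depend on $x$,

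$$
p_t=pp_s,\qquad q_s=qq_t .
$$

Set $\Gamma=\Phi\cdot(q+1/p)=\Psi\cdot(p+1/q)$. Then

$$
\Gamma_t=\Phi\Big(\frac{q_s}q-\frac{p_s}p\Big)=\Phi\,\partial_s\log\Big|\frac\Psi\Phi\Big|=-\Phi'(s),
$$

and symmetrically $\Gamma_s=-\Psi'(t)$. Computing a mixed difference of $\Gamma$ in the two orders gives

$$
\{\Phi'(s_2)-\Phi'(s_1)\}(t_2-t_1)=\{\Psi'(t_2)-\Psi'(t_1)\}(s_2-s_1).
$$

Hence $\Phi$ is a polynomial of degree at most two, and $A''=\Phi(A')$ near $r$.

*Step 4: continuation.* By Step 3, $A'$ is analytic on each component of the nonempty open set $\{A''\ne0\}$. A single $\Phi$ therefore serves on a whole component. At a finite endpoint we would have $\Phi(A')=0$, and uniqueness for the differential equation would make $A'$ constant on the component. Thus the component is $\mathbb R$. ∎

## Appendix B. Proofs of the theorems

### Proof of Theorem 1

Since $H_i\ge c_0$, Lemma A.2(ii) shows that $\bar u$ is a solution. Let ${\rm osc}(R)$ be the supremum of $|\log H_i(u)-\log H_i(u')|$ over all $i$ and all $u,u'$ that agree within distance $R$ of $i$. The remaining conclusions follow from two claims.

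**Claim 1.** *For large $r$, ${\rm osc}(r^2)\le C\{\tau(r)+\vartheta_1^r\}$, where $\vartheta_1=1-c_0/(2c_1)$.*

*Proof.* Take a finite $\Lambda\ni i$. Let $N=c_1I-\mathcal A_\Lambda$. Let $V$ be diagonal, with $V_{ii}=1/c_1$ and $V_{jj}=1/(c_1+u_j)$ for $j\ne i$. In operator norm, $\|N\|\le c_1-c_0$ and $\|V\|\le1/c_1$. Lemma A.1(iii) with $u_i=0$ gives

$$
1/H_i^\Lambda(u)=\sum_{k\ge0}[V(NV)^k]_{ii}.
$$

This also holds when some $u_j=\infty$, since those sites are then deleted.

Let $N_r$ retain the entries of $N$ at distance at most $r$. By symmetry, $\|N-N_r\|\le\tau(r)$. When $\tau(r)\le c_0/2$, replacing $N$ by $N_r$ changes the series by at most

$$
c_1^{-2}\tau(r)\sum_{k\ge1}k\vartheta_1^{k-1}.
$$

The terms with $k>r$ contribute at most $C\vartheta_1^r$. The other terms involve only sites within distance $r^2$ of $i$. Let $\Lambda\uparrow D$ and use $c_0\le H_i\le c_1$. ∎

**Claim 2.** *Let $m\ge s\ge1$. Consider two runs of the sweeps at times $-m,\dots,0$, using the same variables $\eta_{j,t}$. Their initial states and finite update sets are arbitrary, except that both sets contain the ball of radius $s$ about $i$. Then the logarithms of their final values at $i$ differ by at most*

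$$
\psi(s):=\vartheta^{\lfloor\sqrt s\rfloor}\log(c_1/c_0)+\frac{{\rm osc}(\sqrt s)}{1-\vartheta}.
$$

*Proof.* Let $\Delta_l$ be the largest absolute log-ratio of the values assigned at times $t\ge-m+l$ to sites within distance $s-l\sqrt s$ of $i$. Then $\Delta_0\le\log(c_1/c_0)$.

Consider an update counted in $\Delta_l$, with $l\ge1$. The current values within distance $\sqrt s$ of its site were assigned at time $t$ or $t-1$, so they are counted in $\Delta_{l-1}$. Change these values first and the more distant values second. Lemma A.1(ii) gives

$$
\Delta_l\le\vartheta\Delta_{l-1}+{\rm osc}(\sqrt s).
$$

Iterate up to $l=\lfloor\sqrt s\rfloor$. ∎

By Claim 1, $\psi$ has the stated decay. For any solution $u$, Claim 2 shows that the field (A.1) converges coordinatewise to $\bar u$ as $\Lambda\uparrow D$ and $m\to\infty$. That field always has the law of $u$, which proves uniqueness.

Finally, let $\Lambda$ be the ball of radius $s$ about $i$. Claim 2 gives

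$$
|\log\bar u_i-\log w_i^\Lambda|\le\psi(s). \tag{B.1}
$$

Let $e_j$ consist of $(\eta_{j,t})_{t\le0}$ and the sign at $j$. Since $w_i^\Lambda$ is a function of $(e_j)_{j\in\Lambda}$, (B.1) implies the NED bound. ∎

### Proof of Theorem 2

If $\hat a=0$ almost everywhere, then $H_i=0$ and $\zeta=1$, and the conclusion holds. Otherwise Lemmas A.2 and A.3 apply.

The construction of $\bar u$ commutes with translations, so $\bar u$ is stationary and ergodic. For the constant field equal to $\varepsilon>0$,

$$
\pi_0(\varepsilon)=\varepsilon[(\mathcal A+\varepsilon I)^{-1}]_{00}
=\int\frac{\varepsilon}{\hat a(\omega)+\varepsilon}\,d\omega=:\zeta_\varepsilon ,
$$

and $\zeta_\varepsilon\downarrow\zeta$ as $\varepsilon\downarrow0$. The theorem follows from three claims.

**Claim 3.** *If $\zeta<\bar\pi$, then $\bar u$ is a solution and ${\rm E}|\log\bar u_0|<\infty$.*

*Proof.* Choose $\varepsilon$ with $\zeta_\varepsilon<\bar\pi$. For finite $\Lambda$, the function

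$$
x\mapsto\log\det(\mathcal A_\Lambda+{\rm diag}(e^x))
=\log\sum_{S\subset\Lambda}\det(\mathcal A_{\Lambda\setminus S})\exp\Big(\sum_{i\in S}x_i\Big)
$$

is convex, and its $i$th partial derivative is $\pi_i^\Lambda(e^x)$.

Given $u\in(0,\infty)^\Lambda$, put $u_i'=\max(u_i,\varepsilon)$ and $b_i=\log(u_i'/u_i)=\log^+(\varepsilon/u_i)$. The gradient of a convex function is monotone, so

$$
\sum_{i\in\Lambda}\{\pi_i^\Lambda(u')-\pi_i^\Lambda(u)\}b_i\ge0 .
$$

If $b_i>0$, then $u_i'=\varepsilon$ and $H_i^\Lambda(u')\ge H_i(\varepsilon)$, so $\pi_i^\Lambda(u')\le\zeta_\varepsilon$. Therefore

$$
\sum_{i\in\Lambda}\{\pi_i^\Lambda(u)-\zeta_\varepsilon\}\log^+(\varepsilon/u_i)\le0 . \tag{B.2}
$$

Now take $u=w^\Lambda$. Put $\eta_i=u_i/H_i(u)$ and $L_i=\log^+(\varepsilon/H_i(u))$. Then $L_i$ is bounded, and it differs from $b_i$ by at most $|\log\eta_i|$. By Lemmas A.1(iii) and A.2(i), $\pi_i^\Lambda(u)=\eta_i/(1+\eta_i)$ has mean $\bar\pi$ and is independent of $L_i$. Taking expectations in (B.2) gives

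$$
\frac1{|\Lambda|}\sum_{i\in\Lambda}{\rm E}\log^+\frac{\varepsilon}{H_i(w^\Lambda)}
\le\frac{{\rm E}|\log\eta|}{\bar\pi-\zeta_\varepsilon}. \tag{B.3}
$$

The $i$th summand equals ${\rm E}\log^+\{\varepsilon/H_0(w^{\Lambda-i})\}$, which increases with the set $\Lambda-i$. Fix a finite $\Lambda'\ni0$, take $\Lambda=\Lambda_n$, and let $n\to\infty$. It follows that ${\rm E}\log^+\{\varepsilon/H_0(w^{\Lambda'})\}$ is at most the right side of (B.3).

Let $\Lambda'\uparrow\mathbb Z^d$. Monotone convergence gives ${\rm E}\log^+\{\varepsilon/H_0(\bar u)\}<\infty$. Hence $H_0(\bar u)>0$ almost surely, and $\bar u$ is a solution by Lemma A.2(ii). The moment bound follows because $H_0\le a_{00}$ and ${\rm E}|\log\eta|<\infty$. ∎

**Claim 4.** *If any solution exists, then $\zeta<\bar\pi$.*

*Proof.* By Lemma A.2(iii) and monotonicity, $H_i(\bar u)>0$ almost surely. Thus $\bar u$ is a solution, and ${\rm E}\pi_0(\bar u)=\bar\pi$.

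Put $u=\bar u/2$. Then $H_0(u)>0$, so the lower bound in Lemma A.3 gives the strict inequality ${\rm E}\pi_0(u)<\bar\pi$. Applying its lower bound and then its upper bound, we obtain

$$
{\rm E}\pi_0(u)\ge{\rm E}\pi_0(\min(u,\varepsilon))\ge\zeta_\varepsilon-{\rm P}(u_0<\varepsilon).
$$

Letting $\varepsilon\downarrow0$ gives $\zeta\le{\rm E}\pi_0(u)<\bar\pi$. ∎

**Claim 5.** *Every stationary solution $u$ has the law of $\bar u$.*

*Proof.* Take the coupling in Lemma A.2(iii), average it over translations by $\Lambda_n$, and pass to a weak limit. This gives a jointly stationary coupling with $u\le\bar u$.

Both fields are solutions, so ${\rm E}\pi_0(u)={\rm E}\pi_0(\bar u)=\bar\pi$. Since $H_0(u)>0$, the lower bound in Lemma A.3 forces $u_0=\bar u_0$ almost surely. By stationarity, $u=\bar u$. ∎

### Proof of Theorem 3

Choose interacting sites $i,j$ and condition on the remaining squares. With positive probability, the resulting pair is dependent. Each of its two squared errors keeps its law and remains independent of the other squared observation.

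(i) Lemma A.4 applies to $(\log y_i^2,\log y_j^2)$, with $g$ and $k$ nondecreasing and nonconstant. There are three cases for $\Phi$.

- If $\Phi$ is constant, then $A$ is quadratic and $|v_i|$ is lognormal.
- If $\Phi$ has degree one, then $A''(x)$ is a nonzero multiple of $e^{\lambda x}$, with $\lambda\ne0$. Separating variables in (A.3) shows that $k'(y)e^{-\lambda k(y)-\lambda y}$ is a constant $c>0$. Hence $e^{-\lambda k(y)}=c'-ce^{\lambda y}$ for all real $y$. This is impossible because the left side is positive.
- If $\Phi$ has degree two, a nonconstant solution of $A''=\Phi(A')$ avoids blow-up only if $A'$ lies between two distinct real roots of $\Phi$. Integration gives $A(x)=\beta\lambda x-\kappa\log(1+be^{\lambda x})+c$ with $b,\lambda>0$. Integrability requires $0<\beta<\kappa$, so $|v_i|$ is generalized beta-prime.

A lognormal density tends to zero at the origin. A symmetrized generalized beta-prime density is proportional to $|v|^{2\lambda\beta-1}(1+b|v|^{2\lambda})^{-\kappa}$. A positive finite value at zero requires $2\lambda\beta=1$. A finite nonzero second derivative there then requires $\lambda=1$. This is a scaled $t_{2\kappa-1}$ density.

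(ii) Suppose otherwise, and denote the conditioned squares by $(u_1,u_2)$. Their marginal densities are positive, up to null sets, exactly on intervals $(0,b_1)$ and $(0,b_2)$, possibly unbounded. The set where their joint density is positive agrees almost everywhere with both

$$
\{u_1<b^2h_1(u_2),\ u_2<b_2\}\qquad\text{and}\qquad\{u_2<b^2h_2(u_1),\ u_1<b_1\}.
$$

For almost every $u_1<b_1$, the first description makes its section an upper subinterval of $(0,b_2)$, by monotonicity. The second makes it a nonempty lower subinterval. The section is therefore all of $(0,b_2)$, so $h_2$ is almost surely constant. This contradicts dependence.

For the converse, lognormal laws arise by taking $(\log y_i^2)$ to be a stationary Gaussian conditional autoregression with positive nearest-neighbour coefficients (Besag, 1974).

The proof of Theorem 1 applies to every ${\rm BP}(\beta,\kappa)$. Take $\mathcal A=I-M/2$, with $M$ the row-standardized nearest-neighbour matrix. Put $b|y_i|^{2\lambda}=\bar u_i$ and $h_i=H_i(\bar u)^{1/\lambda}$, and attach independent fair signs. This gives a stationary monotone CSH field with the required error law. Neighbours interact because (2.3) is strictly increasing in each neighbouring $u_j$. ∎

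### Proof of Theorem 4

Let $x_i=\log y_i^2$, and let $e^A$ be the density of $\log v_i^2$. Fix a finite $\Lambda$ and condition on the squares outside it.

The conditional law of $x_\Lambda$ is invariant under resampling its coordinates in turn. That operation has a strictly positive transition density, so the law has a positive density $f$. For each $i\in\Lambda$, there is a function $c_i$ such that

$$
\log f(x)=A(x_i-\log h_i)+c_i(x_{-i})\qquad\text{almost everywhere}. \tag{B.4}
$$

We use the following elementary fact. A measurable function that is almost everywhere affine in each variable separately agrees almost everywhere with a *multi-affine* polynomial, that is, one of degree at most one in each variable. To see this, apply two-point interpolation in each variable in turn, and fix suitable interpolation points by Fubini's theorem.

By Theorem 3, there are two cases.

*Lognormal case.* Let $\log v_i^2\sim N(m,\sigma^2)$. By (B.4), the function

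$$
P(x)=\log f(x)+\sum_{i\in\Lambda}\frac{x_i^2}{2\sigma^2}
$$

is multi-affine, and $\log h_i=\sigma^2\partial_iP-m$. Integrability in $(x_i,x_j)$ requires $|\partial_i\partial_jP|<\sigma^{-2}$ for almost all values of the other coordinates. A bounded polynomial is constant. Thus $\log h_i$ is affine in $x_\Lambda$, with symmetric coefficients $w_{ij}=\sigma^2\partial_i\partial_jP$. They are nonnegative by monotonicity. Taking $\Lambda\supset\{i,j\}\cup N_i\cup N_j$ gives (i).

*Generalized beta-prime case.* Put $u_i=be^{\lambda x_i}$. By (B.4), the function

$$
P(u)=\Big\{f(x)\prod_{i\in\Lambda}u_i^{-\beta}\Big\}^{-1/\kappa}
$$

is multi-affine, and $h_i^\lambda=P|_{u_i=0}/\partial_iP$.

Factor $P$ into irreducible real polynomials. The factors involve disjoint sets of variables, since $P$ has degree one in each variable. Write the factor containing $u_i$ as $Q_0+u_iQ_1$, with $Q_0,Q_1$ free of $u_i$. These two polynomials are nonzero and coprime, and $h_i^\lambda=Q_0/Q_1$. By uniqueness of reduced fractions, $h_i$ depends, within $\Lambda$, on exactly the other variables of this factor.

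For any three sites, choose $\Lambda$ to contain them and their neighbourhoods. It follows that $j\in N_i\cup\{i\}$ is an equivalence relation, which is (ii). ∎

### Proof of Theorem 5

By Theorem 1 and its construction, $(y_i,Z_i)$ is a translation-equivariant function of the i.i.d. field $(e_i,Z_i)$. It is therefore stationary and ergodic. Also, $\log y_i^2$ has all moments. We prove three claims.

**Claim 6.** *Uniformly on $\Theta$, $\ell_i$ and its derivatives of order at most three are bounded by $C(1+|\log y_i^2|)$. For $i\in\Lambda_n^\circ$, the corresponding differences between $\tilde\ell_i$ and $\ell_i$ obey this bound times a factor that decreases faster than every power of $n$.*

*Proof.* Let $\bar\rho<1$ be the largest $\rho$ in $\Theta$, and let $R$ be the range of $M$. The function $x\mapsto(1+e^x)^{-1}$ has bounded derivatives of every order, and $\log u_j(\theta)$ has bounded derivatives in $\theta$. The total weight of the loops of length $k$ in (2.3) is at most one.

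Hence the $k$th term of (2.3), and each of its derivatives of order at most three, has these properties:

- it is $O(k^3\bar\rho^k)$;
- it involves only sites within distance $kR$ of $i$;
- it is Lipschitz in $(\log y_j^2)$ for the supremum norm, with constant $O(k^4\bar\rho^k)$.

Since $H_i\ge1-\bar\rho$, the first statement follows from (4.1). By Lemma A.1(iii), $\tilde h_i$ omits exactly the loops that leave $\Lambda_n$. These have length at least $(\log n)^2/R$, which gives the second statement. ∎

**Claim 7.** *${\rm E}\ell_0(\theta)$ is uniquely maximized at $\theta_0$. Moreover, ${\rm E}s_0=0$, $-{\rm E}\{\partial^2\ell_0(\theta_0)/\partial\theta\partial\theta'\}=\Sigma$, and $\Sigma$ is nonsingular.*

*Proof.* Given $(Y_{-0},Z)$, the function $e^{\ell_0(\theta)}$ is a scaled Student density in $y_0$, and it is the true one at $\theta_0$. This gives the two score identities. By the Kullback–Leibler inequality, any maximizer has $\nu=\nu_0$ and $h_0(\theta)=h_0(\theta_0)$ almost surely.

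Given $Z$, all finite marginals of $Y^2$ have positive densities, as in the proof of Theorem 4. By (2.3), $h_0$ and its derivatives are continuous in $Y^2\in[0,\infty]^D$. Thus, for almost every $Z$, an almost sure identity between these functions holds at every configuration.

Setting all other squares to $\infty$ gives $\log h_0=Z_0'\gamma$. Then changing one neighbour $j$ to zero gives

$$
\log h_0=Z_0'\gamma+\log(1-\rho^2m_{0j}^2).
$$

These two values identify $\gamma$ and $\rho>0$.

Suppose $c's_0=0$ almost surely. The Student scale score is bounded and nonzero, while the score for $\nu$ at fixed scale is unbounded. They are therefore linearly independent. Hence $c_\nu=0$ and $c'\partial\log h_0(\theta_0)/\partial\theta=0$. The same two configurations give $c_\gamma=0$ and, since $\rho_0>0$, $c_\rho=0$. ∎

**Claim 8.** *$\Omega$ converges absolutely, and $n^{-d/2}\sum_{i\in\Lambda_n^\circ}s_i\xrightarrow{d}N(0,\Omega)$.*

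*Proof.* Let $s_i^{(m)}$ be the conditional expectation of $s_i$ given $(e_j,Z_j)$ for $|j-i|\le m$. Put $\delta_m=\|s_0-s_0^{(m)}\|_2$.

Truncate (2.3) to loops within distance $m/2$, and approximate each remaining $\log y_j^2$ by (B.1) with $s=m/2$. The Lipschitz bounds in the proof of Claim 6 show that $\delta_m$ decreases faster than every power. For $|i|>2m$, the entries of ${\rm E}(s_0s_i')$ are $O(\delta_m)$, which proves summability.

The field $s_i^{(m+1)}-s_i^{(m)}$ is centred and $(2m+2)$-dependent. Its normalized sums therefore have $L_2$-norm $O(m^{d/2}\delta_m)$, uniformly in $n$. These bounds are summable in $m$. The central limit theorem for stationary finitely dependent fields thus passes from $s_i^{(m)}$ to $s_i$. ∎

By Claim 6 and the ergodic theorem, the normalized criterion and its Hessian converge uniformly to ${\rm E}\ell_0$ and its Hessian. Claim 7 then gives consistency. A Taylor expansion of the first-order condition yields

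$$
n^{d/2}(\hat\theta-\theta_0)=\Sigma^{-1}n^{-d/2}\sum_{i\in\Lambda_n^\circ}s_i+o_p(1),
$$

and Claim 8 completes the proof. ∎

## References

Arnold, B. C., Castillo, E. and Sarabia, J. M. (1999). *Conditional Specification of Statistical Models*. Springer.

Arnold, B. C., Castillo, E. and Sarabia, J. M. (2001). Conditionally specified distributions: an introduction. *Statistical Science* 16, 249–274.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192–236.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24, 179–195.

Borcea, J., Brändén, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society* 22, 521–567.

Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* 15, 458–486.

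Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

Jenish, N. and Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics* 170, 178–190.

Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 318–334.

Otto, P., Doğan, O., Taşpınar, S., Schmid, W. and Bera, A. K. (2023). Spatial and spatiotemporal volatility models: a review. arXiv:2308.13061.

Otto, P., Schmid, W. and Garthoff, R. (2018). Generalised spatial and spatiotemporal autoregressive conditional heteroscedasticity. *Spatial Statistics* 26, 125–145. arXiv:1609.00711.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* 9, 223–252.

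Sato, T. and Matsuda, Y. (2017). Spatial autoregressive conditional heteroskedasticity models. *Journal of the Japan Statistical Society* 47, 221–236.

Su, B., Zhu, F. and Zhu, K. (2023). Statistical inference for the logarithmic spatial heteroskedasticity model with exogenous variables. arXiv:2301.06658.

Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*. arXiv:1205.2599.
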